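# The Minimax Rate of the Personalized AUC under Hölder-Smooth Covariate Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The personalized AUC compares a case with a control who has the same covariates. We find its minimax rate of estimation from $n$ subjects with $d$ continuous covariates. The conditional distribution functions of the control and case markers are assumed Hölder in the covariates, with known exponents $s>0$ and $0\le t\le s$. The covariate densities of the two classes are unknown, $s$-Hölder and bounded below. The rate is

$$n^{-1/2}+n^{-\frac{s}{s+d}-\frac{s}{2s+d}}+n^{-\frac{2s}{2s-t+d}}.$$

When $s=t$, root-$n$ estimation is therefore possible if and only if $s\ge(\sqrt{17}-1)d/8$. The rate is attained by matching cases to controls with a caliper that shrinks as their markers get closer in rank. Mann–Whitney statistics whose weights depend only on covariates and class labels need $s\ge d/2$ to be root-$n$ consistent. Strictly inside the root-$n$ region, and for $t>0$, the proposed estimator is asymptotically normal with the efficient influence function.

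keywords: AUC, covariate adjustment, minimax rate, matching, U-statistics, Ramsey's theorem

## 1 Introduction

The AUC measures how often a marker ranks a case above a control. Its value depends on which cases are compared with which controls. For clustered data, Michael and Tian [9] distinguish a population AUC, which compares across clusters, from a personalized AUC, which compares within a cluster. They show that either can be informative while the other is not, so that an analysis generally needs both.

Their estimator of the personalized AUC requires a case and a control in every cluster, and they list covariate adjustment as a direction for future work. When a patient's peers are defined by continuous covariates, no two subjects share a cluster, and none of the comparisons that define the personalized AUC is observed. We ask how well it can then be estimated, and when it can be estimated at the same rate as the population AUC.

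We answer both questions in a model where the conditional distribution functions and the covariate densities are Hölder in the covariates and the densities are bounded below. The marker may be continuous, discrete or mixed. With a common smoothness $s$ in dimension $d$, one might expect root-$n$ estimation to begin at $s=d/4$, as it does for the usual quadratic functionals, or at $s=d/2$, where the bias of matching is of order $n^{-1/2}$. It begins at

$$s=\frac{\sqrt{17}-1}{8}\,d\approx 0.39\,d .$$

This constant arises because ranks must be learned locally, and can be learned only to a limited resolution.

[8] introduces a covariate-adjusted ROC curve. [15] and [5] estimate covariate-specific AUCs through regression models. Closest to the present work, [6] proposes our estimand as a causal effect measure, proves consistency of nearest-neighbor matching, and gives an estimator based on the efficient influence function. [11] extends that work to policy learning. To our knowledge, no minimax rate has been published for this estimand.

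[3] and [4] find the threshold $d/4$ for quadratic functionals of a density. [13] and [14] find the condition $s+t\ge d/2$ for bilinear functionals of two regression functions when the design is known or sufficiently smooth. We borrow from these works the use of projection kernels, higher-order corrections and mixtures over random signs. We also use Ramsey's theorem to reduce arbitrary procedures to order-based ones, an idea from computer science [10, 1]. The new ingredients are the rank-dependent caliper and a least favorable family built on two covariate scales.

Section 2 gives the model, the rate, the estimator and its limiting distribution. Section 3 discusses limitations. Proofs follow the references.

## 2 Main

### 2.1 Setting and Notation

We observe $n\ge8$ IID copies of $O=(Z,D,W)\sim P$. Here $Z\in[0,1]^d$ is a covariate, $D$ is $0$ for a control and $1$ for a case, and $W\in\mathbb R$ is the marker. Write

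$$P(Z\in dz,D=k)=p_k(z)\,dz,\qquad \pi=\frac{p_1}{p_0+p_1}.$$

Let $F_z$ and $G_z$ be the laws of the control and case markers given $Z=z$. Let $\bar F$ and $\bar G$ be their laws given the class alone. We identify a law with its distribution function.

Braces denote indicators. The AUC kernel is $\psi(x,y)=\{x<y\}+\frac12\{x=y\}$, and its centered version is $\chi=\psi-\frac12$. A measure in the argument of a kernel means integration, so that $\psi(F,G)=\iint\psi\,dF\,dG$. The personalized and population AUCs are

$$\theta_{11}=E\,\theta(Z),\quad\text{where }\theta(z)=\psi(F_z,G_z),\qquad\text{and}\qquad\theta_{12}=\psi(\bar F,\bar G).$$

If a cluster is formed by drawing $Z$ and then drawing controls and cases independently from $F_Z$ and $G_Z$, then $\theta_{11}$ is the personalized AUC of [9].

For $a>0$, let $\|f\|_{C^a}$ be the usual Hölder norm on $[0,1]^d$. It bounds the derivatives of order up to $\lceil a\rceil-1$ and the Hölder constants, with exponent $a-\lceil a\rceil+1$, of those of top order. Let $\|f\|_{C^0}=\sup|f|$, with no continuity implied.

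Fix $0<c_0\le1/2$ and $L\ge2$. For $s>0$ and $0\le t\le s$, the model $\mathcal P(s,t)$ consists of the laws with

$$p_k\ge c_0,\quad \|p_k\|_{C^s}\le L\quad(k=0,1),\qquad \sup_x\|z\mapsto F_z(x)\|_{C^s}\le L,\qquad \sup_x\|z\mapsto G_z(x)\|_{C^t}\le L. \tag{1}$$

If the cases are the smoother class, switch the labels. Like the AUC itself, the model is unchanged by an increasing change of the marker's scale. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the constants defining the model.

### 2.2 Example

The AUC is bilinear in $(F,G)$, so one might expect errors of size $\delta$ in two distribution functions to interact at order $\delta^2$. They can interact at order $\delta$. The example is a smooth analogue of the chain of case–control pairs along the diagonal that makes the inequality of [9] between the two AUCs tight.

Fix a smooth function $\Phi\ne0$, supported inside $(0,1)$, with $\int\Phi=0$ and $|\Phi|,|\Phi'|,|\Phi''|\le1/2$. Extend it with period 1 and put

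$$f_0=\Phi',\qquad f_1=-\Phi'',\qquad \tau=\int_0^1\Phi'^2>0.$$

For an integer $\lambda\ge1$ and $|\alpha|,|\alpha'|\le1$, let $F$ and $G$ have densities $1+\alpha f_0(\lambda u)$ and $1+\alpha'f_1(\lambda u)$ on $[0,1]$. Then $F(u)=u+\alpha\Phi(\lambda u)/\lambda$ and $G(u)=u-\alpha'\Phi'(\lambda u)/\lambda$. Integration by parts gives

$$\psi(F,G)=\frac12+\frac{\alpha\alpha'\tau}{\lambda}. \tag{2}$$

If both densities are built from the same $f_k$, the AUC is $1/2$.

Each distribution function is within $1/\lambda$ of the uniform one, and neither perturbation alone changes the AUC. Together they change it by order $1/\lambda$. The usual bound on the remainder of a one-step estimator, a product of two errors, therefore fails for errors in distribution functions.

### 2.3 The Minimax Rate

Define

$$a_n=n^{-\frac{s}{s+d}-\frac{s}{2s+d}},\qquad b_n=n^{-\frac{2s}{2s-t+d}},\qquad r_n=\max(a_n,b_n).$$

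**Theorem 1.** *For $s>0$ and $0\le t\le s$,*

$$\inf_{\hat\theta}\ \sup_{P\in\mathcal P(s,t)}\big(E(\hat\theta-\theta_{11})^2\big)^{1/2}\asymp n^{-1/2}+a_n+b_n,$$

*where the infimum is over all estimators. The lower bound holds even if it is known that $p_0=p_1=1/2$ and that the marker has a continuous distribution. The rate is $n^{-1/2}$ if and only if*

$$s\ge\frac{\sqrt{17}-1}{8}\,d\qquad\text{and}\qquad 2s+t\ge d. \tag{3}$$

When $s=t$ we have $b_n\le a_n$, and the first condition in (3) implies the second. For example, with $s=t=2$ the rate is $n^{-1/2}$ for five covariates and $n^{-9/20}$ for six.

The term $a_n$ has the following informal explanation. A cube of side $H$ contains about $nH^d$ subjects, and smoothness controls their distribution functions up to $H^s$. Balancing $1/(nH^d)$ against $H^s$, local ranks can be resolved to within $n^{-s/(s+d)}$. This divides the sample into about $n$ cells, each holding a bounded number of subjects on average.

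Now insert the oscillation (2) inside each cell, with signs that vary over covariate distance $xH$. It biases the order of two subjects by $x^s$, but only if they are within that distance of each other, which has probability about $x^d$. It goes undetected when $nx^{2s+d}$ is small, and it moves $\theta_{11}$ by $n^{-s/(s+d)}x^s$. Taking $x\asymp n^{-1/(2s+d)}$ gives $a_n$.

### 2.4 Estimation

We may assume $s+t<d$. Otherwise, enlarge $L$ and replace $(s,t)$ by $(\min(s,2d/3),\min(t,d/4))$. The new pair has sum less than $d$ and satisfies both inequalities in (3) strictly.

**Calipers.** Write $[x]$ for the largest integer power of 2 not exceeding $x$. For $h\le1$ a power of 2, divide $[0,1]^d$ into cubes of side $h$, called $h$-cubes. Let $\Pi_h$ be the $L^2(dz)$ projection onto functions that are polynomials of degree at most $2\lceil s\rceil$ on each cube. Its kernel $K_h$ is symmetric. Scaling and Taylor's theorem give

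$$|K_h(z,z')|\lesssim h^{-d}\{z,z'\text{ share an }h\text{-cube}\},\qquad \sup|f-\Pi_hf|\lesssim h^a\|f\|_{C^a}\quad(0\le a\le s). \tag{4}$$

Put $H=[n^{-1/(s+d)}]$ and $h_*=r_n^{1/s}$. Let $J$ be the largest integer with $2^J\le(n^2h_*^{2s+d})^{-1}$. With $\gamma=2/(s+t+d)$, the calipers are

$$h_l=\min\big(H,\ [2^{\gamma(J-l)}h_*]\big),\qquad l=0,\dots,J.$$

Split the sample into a pilot half and an evaluation half, each of size $m=n/2$. Discard one observation if $n$ is odd.

**Local ranks.** In each $H$-cube $Q$, the level-$l$ *cuts* are the markers of the first $2^l-1$ pilot controls in $Q$, or of all of them if there are fewer. The level-$l$ *bins* are the cuts, as singletons, and the open intervals into which they divide $\mathbb R$. These partitions are nested, and level 0 has a single bin.

The *depth* of a pair $(x,y)$ is the largest $l\le J$ at which $x$ and $y$ share a bin. Put

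$$\rho_l(x,y)=\chi(x,y)\{(x,y)\text{ has depth }l\},\qquad\text{so that}\qquad\sum_{l=0}^J\rho_l=\chi.$$

The dependence on $Q$ is suppressed; $Q$ is always the cube containing the covariate at hand.

**Weights.** Put $\epsilon=n^{-s/(2s+d)}$. From the pilot half, form estimators with

$$\hat p_k\ge c_0,\qquad\|\hat p_k\|_{C^s}\le L,\qquad E\|\hat p_k-p_k\|_{L^6}^6\lesssim\epsilon^6. \tag{5}$$

For instance, $m^{-1}\sum_iK_h(z,Z_i)\{D_i=k\}$ with $h=[n^{-1/(2s+d)}]$ has this error, by (4) and Rosenthal's inequality. Its nearest point in $L^6$ from a finite $\epsilon$-net of the functions satisfying the first two conditions satisfies all three. Let $\hat w=1/\hat p_0+1/\hat p_1$.

**The estimator.** A case and a control whose markers have depth $l$ are compared only if they share an $h_l$-cube:

$$g_l(O_1,O_2)=D_1(1-D_2)\,\hat w(Z_1)\,K_{h_l}(Z_1,Z_2)\,\rho_l(W_2,W_1).$$

One more kernel corrects for the estimated weights. With

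$$\zeta_{k,h}(z,O)=\Pi_h(1/\hat p_k)(z)-K_h(z,Z)\{D=k\}/\hat p_k(Z)^2,$$

it is

$$g_*(O_1,\dots,O_4)=D_1(1-D_2)K_H(Z_1,Z_2)\chi(W_2,W_1)\sum_{k=0}^1\Big(\zeta_{k,h_0}(Z_1,O_3)+\hat p_k(Z_1)\zeta_{k,H}(Z_1,O_3)\zeta_{k,H}(Z_1,O_4)\Big).$$

Let $\mathbb Ug$ denote the average of $g$ over ordered tuples of distinct evaluation observations. Define

$$\tilde\theta_{11}=\frac12+\sum_{l=0}^J\mathbb Ug_l+\mathbb Ug_*. \tag{6}$$

The estimator $\hat\theta_{11}$ is the average of (6) and the same statistic with the two halves exchanged. It attains the rate in Theorem 1.

### 2.5 Simplifications when the Control Distributions Are Dominated

The term $a_n$ is the cost of learning ranks locally. It disappears when pooled ranks can stand in for local ones.

**Proposition 2.** *Fix $\Lambda\ge3$. Over the laws in $\mathcal P(s,t)$ such that $F_z\le\Lambda\bar F$ as measures for every $z$, the minimax root mean squared error is of order $n^{-1/2}+b_n$.*

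The condition $2s+t\ge d$ thus remains necessary under domination.

### 2.6 Relation to Matching and One-Step Estimators

Call an estimator *covariate-weighted* if it has the form

$$T=c+\sum_{i<j}c_{ij}\,\chi(W_i,W_j), \tag{7}$$

where $c$ and the $c_{ij}$ are arbitrary functions of $(Z_i,D_i)_{i\le n}$. This class includes Mann–Whitney statistics that are stratified, matched or kernel-weighted on the covariates or the propensity score. It also includes one-step estimators in which $F_z$ and $G_z$ are estimated by linear smoothers, provided the smoothing weights and the propensity estimate do not use the markers.

**Proposition 3.** *Every covariate-weighted estimator satisfies*

$$\sup_{P\in\mathcal P(s,t)}\big(E(T-\theta_{11})^2\big)^{1/2}\gtrsim n^{-2s/(2s+d)},$$

*even if $p_0=p_1=1/2$ is known.*

For $0<t\le s<d/2$, all these estimators miss the minimax rate by a power of $n$. With $s=t=2$ and five covariates, their rate is at best $n^{-4/9}$, while that of $\hat\theta_{11}$ is $n^{-1/2}$.

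### 2.7 Asymptotic Distribution of $(\hat\theta_{12},\hat\theta_{11})$

Let $\hat\theta_{12}$ be the ordinary Mann–Whitney statistic, and define

$$\begin{aligned}
\phi_{12}(O)&=\frac{D}{P(D=1)}\big(\psi(\bar F,W)-\theta_{12}\big)+\frac{1-D}{P(D=0)}\big(\psi(W,\bar G)-\theta_{12}\big),\\
\phi_{11}(O)&=\frac{D}{\pi(Z)}\big(\psi(F_Z,W)-\theta(Z)\big)+\frac{1-D}{1-\pi(Z)}\big(\psi(W,G_Z)-\theta(Z)\big)+\theta(Z)-\theta_{11}.
\end{aligned}$$

The function $\phi_{11}$ is the nonparametric efficient influence function of $\theta_{11}$ [6, 11].

**Theorem 4.** *Suppose $0<t\le s$ and both inequalities in (3) are strict. Then*

$$\sup_{P\in\mathcal P(s,t)}n\,E\Big(\hat\theta_{11}-\theta_{11}-\frac1n\sum_{i=1}^n\phi_{11}(O_i)\Big)^2\to0.$$

*For each $P\in\mathcal P(s,t)$,*

$$\sqrt n\,(\hat\theta_{12}-\theta_{12},\hat\theta_{11}-\theta_{11})\rightsquigarrow\mathcal N(0,\Sigma),$$

*where $\Sigma$ is the covariance matrix of $(\phi_{12}(O),\phi_{11}(O))$.*

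To estimate $\Sigma$, form $\hat\phi_{12}$ from empirical distributions. Form $\hat\phi_{11}(O_i)$, omitting the constant $\theta_{11}$, from the half of the sample not containing $O_i$. Use $\hat p_1/(\hat p_0+\hat p_1)$ for $\pi$. For $F_z$ and $G_z$, use the empirical laws of the controls and cases in the $H$-cube containing $z$, or any fixed law if there are none.

**Corollary 5.** *Under the assumptions of Theorem 4, the sample covariance matrix of the pairs $(\hat\phi_{12}(O_i),\hat\phi_{11}(O_i))$ is consistent for $\Sigma$.*

Under these assumptions, and when $\Sigma$ is nonsingular, the confidence ellipse and the test of $\theta_{12}=\theta_{11}$ in [9] carry over to data with one observation per subject.

## 3 Discussion/Conclusion

In the model (1), the personalized AUC can be estimated at the rate of the population AUC exactly when (3) holds. For $0<t\le s<d/2$, no choice of pair weights based only on covariates and labels attains the optimal rate, while weights that also use local ranks do.

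The results concern rates. The estimator uses the constants of the model, and we have not examined its finite-sample performance. The laws that force the term $a_n$ have marker supports that vary with the covariates on a fine scale. Proposition 2 shows that some failure of domination is needed for this term to appear.

Questions that remain:

1. Can the rate be attained when $s$ and $t$ are unknown?
2. What is the rate when $p_0$ and $p_1$ are less than $s$-smooth? Rough designs raise separate difficulties in related problems [2].
3. What is the rate when several correlated observations are available for each subject?

## References

[1] N. Alon, R. Livni, M. Malliaris, and S. Moran. Private PAC learning implies finite Littlestone dimension. In *Proceedings of the 51st ACM Symposium on Theory of Computing*, 2019.

[2] P. M. Aronow and P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.

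[3] P. J. Bickel and Y. Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, 50:381–393, 1988.

[4] L. Birgé and P. Massart. Estimation of integral functionals of a density. *The Annals of Statistics*, 23:11–29, 1995.

[5] D. Dobler, A. Schenk, and M. Schmid. Estimating conditional Mann–Whitney effects using pseudo-observation-based regression. arXiv:2601.15880, 2026.

[6] M. Even and J. Josse. Rethinking the win ratio: a causal framework for hierarchical outcome analysis. arXiv:2501.16933, 2025.

[7] W. Hoeffding. A class of statistics with asymptotically normal distribution. *The Annals of Mathematical Statistics*, 19:293–325, 1948.

[8] H. Janes and M. S. Pepe. Adjusting for covariate effects on classification accuracy using the covariate-adjusted receiver operating characteristic curve. *Biometrika*, 96:371–382, 2009.

[9] H. Michael and L. Tian. The population and personalized AUCs. Manuscript, August 2, 2022. Later version in *Statistica Sinica*, doi:10.5705/ss.202024.0100.

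[10] S. Moran, M. Snir, and U. Manber. Applications of Ramsey's theorem to decision tree complexity. *Journal of the ACM*, 32:938–949, 1985.

[11] D. Parnas, M. Even, J. Josse, and U. Shalit. Preference-based conditional treatment effects and policy learning. arXiv:2602.03823, 2026.

[12] F. P. Ramsey. On a problem of formal logic. *Proceedings of the London Mathematical Society*, 30:264–286, 1930.

[13] J. Robins, L. Li, E. Tchetgen Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*, pages 335–421. IMS, 2008.

[14] J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart. Semiparametric minimax rates. *Electronic Journal of Statistics*, 3:1305–1321, 2009.

[15] F. Yao, R. V. Craiu, and B. Reiser. Nonparametric covariate adjustment for receiver operating characteristic curves. *Canadian Journal of Statistics*, 38:27–46, 2010.

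## Proofs

The first three lemmas concern the estimator of Section 2.4, with $s+t<d$.

**Lemma 6.** *We have $1\le2^J\le\min(n^{s/(s+d)},h_*^{-t})$, and*

$$h_J^s+\sum_{l=0}^J2^lh_l^{s+t}\lesssim r_n,\qquad \sum_{l=0}^J(2^ln^2h_l^d)^{-1/2}\lesssim r_n+(n^2H^d)^{-1/2}.$$

*Proof of Lemma 6.* The three bounds on $2^J$ follow, in order, from $r_n\le n^{-2s/(2s+d)}$, $r_n\ge a_n$ and $r_n\ge b_n$.

Note that $\gamma(s+t)<1<\gamma d$. We have $h_J^s\le h_*^s=r_n$. Since $2^Jh_*^t\le1$,

$$2^lh_l^{s+t}\le r_n\,2^{-(J-l)(1-\gamma(s+t))}.$$

Since $2^Jn^2h_*^d\ge r_n^{-2}/2$,

$$(2^ln^2h_l^d)^{-1/2}\lesssim r_n\,2^{-(J-l)(\gamma d-1)/2}+2^{-l/2}(n^2H^d)^{-1/2}.$$

Sum the geometric series. □

Put $\mu_z=p_0(z)F_z$ and $\nu_z=p_1(z)G_z$. Hölder balls are closed under pointwise limits, so the bounds (1) hold also for left limits of the distribution functions. Uniformly over all intervals $I$, including singletons, it follows that

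$$\|\mu_\cdot(I)\|_{C^s}+\|\nu_\cdot(I)\|_{C^t}+\|\hat w\,\nu_\cdot(I)\|_{C^t}\lesssim1. \tag{8}$$

For a given $H$-cube, let $I_l(y)$ be the open level-$l$ bin containing $y$, or the empty set if $y$ is a level-$l$ cut. By the definition of depth,

$$\rho_l(\cdot,y)=\tfrac12\big(\{\cdot\in I'\}-\{\cdot\in I''\}\big) \tag{9}$$

for two possibly empty intervals $I',I''\subset I_l(y)$. By antisymmetry, $\rho_l(x,\cdot)$ has the same form.

**Lemma 7.** *For every $H$-cube $Q$, $z\in Q$, $y\in\mathbb R$ and $l\le J$, we have $E\,\mu_z(I_l(y))\lesssim2^{-l}$.*

*Proof of Lemma 7.* Let $F_Q$ be the law of a control marker given $Z\in Q$. For any interval $I$, (4) and (8) give

$$\mu_z(I)\lesssim H^{-d}\int_Q\mu_{z'}(I)\,dz'+H^s\lesssim F_Q(I)+H^s.$$

Given the number $N$ of pilot controls in $Q$, the cuts are $j=\min(N,2^l-1)$ IID draws from $F_Q$. Suppose a further draw falls in $I_l(y)$. Then among all $j+1$ draws it is either the unique smallest in $[y,\infty)$ or the unique largest in $(-\infty,y]$. By exchangeability this has probability at most $2/(j+1)$.

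Since $N$ is binomial with success probability at least $c_0H^d$,

$$E\,F_Q(I_l(y))\le2^{1-l}+2E\frac1{N+1}\lesssim2^{-l}+\frac1{nH^d}.$$

Both $H^s$ and $1/(nH^d)$ are of order $n^{-s/(s+d)}$, which is at most $2^{-J}$ by Lemma 6. □

**Lemma 8.** *Uniformly over $\mathcal P(s,t)$, the root mean square of $\hat\theta_{11}-\theta_{11}-n^{-1}\sum_i\phi_{11}(O_i)$ is at most a constant times*

$$r_n+n^{-1/2}\Big(\epsilon+(J+1)H^t+(nH^d)^{-1/2}\Big).$$

*Proof of Lemma 8.* It suffices to prove the bound for $\tilde\theta_{11}$, with $\phi_{11}$ averaged over the evaluation half. Write $E'$ for expectation given the pilot half. Put

$$\Delta=\sum_k\|\hat p_k-p_k\|_{L^6},\qquad w=\frac1{p_0}+\frac1{p_1},\qquad\beta(z)=\chi(\mu_z,\nu_z)=p_0(z)p_1(z)\big(\theta(z)-\tfrac12\big).$$

Then $\theta_{11}=\frac12+\int w\beta$. For a family of measures write $\Pi_h\mu_z=\int K_h(z,z')\mu_{z'}\,dz'$. By (4), this signed measure has bounded total variation.

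We first show that

$$\sup|\beta-\Pi_h\beta|\lesssim h^t. \tag{10}$$

Let $\Pi'_h$ be the projection of degree $\lceil s\rceil$, for which (4) also holds. Sections of $\chi$ are combinations of two indicators of intervals, so (4) and (8) give

$$|\chi(\Pi_h'\mu_z,\Pi_h'\nu_z)-\beta(z)|\le|\chi(\Pi_h'\mu_z-\mu_z,\Pi_h'\nu_z)|+|\chi(\mu_z,\Pi_h'\nu_z-\nu_z)|\lesssim h^t.$$

The function $\chi(\Pi_h'\mu_z,\Pi_h'\nu_z)$ is piecewise polynomial of degree at most $2\lceil s\rceil$, so $\Pi_h$ fixes it. As $\Pi_h$ is bounded in the supremum norm, (10) follows.

For a kernel $g$ of order $j\le4$, the Hoeffding decomposition [7] is

$$\mathbb Ug=E'g+\frac1m\sum_i\big(\dot g(O_i)-E'\dot g\big)+R(g),\qquad \dot g(o)=\sum_{a=1}^jE'(g\mid O_a=o),$$

where

$$E'R(g)^2\lesssim\sum_{S\subset\{1,\dots,j\},\,|S|\ge2}n^{-|S|}\,E'\big(E'(g\mid O_S)^2\big). \tag{11}$$

We treat the means, the remainders and the linear terms in turn.

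*1. The means of the $g_l$.* We have $E'g_l=\int\hat w(z)\rho_l(\Pi_{h_l}\mu_z,\nu_z)\,dz$. Compare this with $\int\hat w(z)\rho_l(\mu_z,\nu_z)\,dz$. For $l=J$ the difference is $O(h_J^s)$, by (4), (8) and (9).

For $l<J$, the kernel $\rho_l(x,y)$ depends on $y$ only through its level-$(l+1)$ bin. For an $H$-cube $Q$ and such a bin $I$, choose $y_I\in I$ and put

$$A_I(z)=\rho_l(\mu_z,y_I),\qquad B_I(z)=\hat w(z)\nu_z(I).$$

These have bounded $C^s$ and $C^t$ norms, respectively. Since $Q$ is a union of $h_l$-cubes, orthogonality shows that the difference is

$$\sum_Q\sum_I\int_Q(\Pi_{h_l}A_I-A_I)B_I=-\sum_Q\sum_I\int_Q(A_I-\Pi_{h_l}A_I)(B_I-\Pi_{h_l}B_I).$$

Each cube has at most $2^{l+2}$ such bins, so this is $O(2^lh_l^{s+t})$. Summing over $l$ and using Lemma 6,

$$\sum_lE'g_l=\int\hat w\beta+O(r_n). \tag{12}$$

*2. The mean of $g_*$.* Let $u_k=(\hat p_k-p_k)/\hat p_k^2$. Then $\|u_k\|_{C^s}\lesssim1$, $\|u_k\|_{L^2}\lesssim\Delta$ and $E'\zeta_{k,h}(z,O)=\Pi_hu_k(z)$. Hence $E'g_*=\int v\beta_H$, where

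$$v=\sum_k\big(\Pi_{h_0}u_k+\hat p_k(\Pi_Hu_k)^2\big),\qquad\beta_H(z)=\chi(\Pi_H\mu_z,\nu_z)=\beta(z)+O(H^s).$$

Since $\|v\|_{L^2}\lesssim\Delta$, replacing $\beta_H$ by $\beta$ costs $O(\Delta H^s)$. Replacing $(\Pi_Hu_k)^2$ by $u_k^2$ also costs $O(\Delta H^s)$. By (10) and Lemma 6, replacing $\Pi_{h_0}u_k$ by $u_k$ costs

$$\Big|\int(u_k-\Pi_{h_0}u_k)(\beta-\Pi_{h_0}\beta)\Big|\lesssim h_0^{s+t}\lesssim r_n.$$

Finally,

$$\frac1{p_k}=\frac1{\hat p_k}+u_k+\hat p_ku_k^2+\frac{(\hat p_k-p_k)^3}{\hat p_k^3p_k}.$$

So $E'g_*=\int(w-\hat w)\beta+O(r_n+\Delta H^s+\Delta^3)$. With (12) and (5), the conditional bias of $\tilde\theta_{11}$ has root mean square $O(r_n+\epsilon H^s+\epsilon^3)$. This is $O(r_n)$, because

$$\epsilon H^s+\epsilon^3\le2a_n. \tag{13}$$

*3. The remainders.* By (9) and Lemma 7,

$$Eg_l^2\lesssim\iiint K_{h_l}(z,z')^2\,E\mu_{z'}(I_l(y))\,\nu_z(dy)\,dz'\,dz\lesssim2^{-l}h_l^{-d}.$$

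Thus $ER(g_l)^2\lesssim(2^ln^2h_l^d)^{-1}$ by (11).

For $g_*$, put $e_h(z,z')=1+h^{-d}\{z,z'\text{ share an }h\text{-cube}\}$. In either variable, $\int e_h=2$ and $\int e_h^2\le4h^{-d}$. Each summand of $g_*$ is bounded in absolute value by a constant times $\prod_{j=2}^4e_{\eta_j}(Z_1,Z_j)$, where $\eta_2=\eta_4=H$ and $\eta_3$ is $h_0$ or $H$.

Condition such a summand on $O_S$, with $|S|\ge2$. If $1\in S$, the result has second moment $O(\prod_{j\in S\setminus\{1\}}\eta_j^{-d})$. If $1\notin S$, the result is bounded by a constant times $\int\prod_{j\in S}e_{\eta_j}(z,Z_j)\,dz$. Choose $i\in S$ and apply Cauchy–Schwarz with respect to the measure $e_{\eta_i}(z,Z_i)\,dz$. The second moment is then $O(\prod_{j\in S\setminus\{i\}}\eta_j^{-d})$.

In both cases the bound is $O(h_0^{-d}H^{-d(|S|-2)})$. Since $nH^d\gtrsim1$, (11) gives $ER(g_*)^2\lesssim(n^2h_0^d)^{-1}$. By Minkowski's inequality and Lemma 6, the sum of all the remainders has root mean square $O(r_n+(n^2H^d)^{-1/2})$.

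*4. The linear terms.* We have

$$\dot g_l(O)=D\hat w(Z)\rho_l(\Pi_{h_l}\mu_Z,W)+(1-D)\rho_l\big(W,\Pi_{h_l}(\hat w\nu)_Z\big).$$

By (4), (8) and (9), removing the projections changes this by $O(h_l^t)$. Therefore

$$\sum_l\dot g_l(O)=\hat w(Z)\big(D\chi(\mu_Z,W)+(1-D)\chi(W,\nu_Z)\big)+O\big((J+1)H^t\big).$$

The conditional means of $g_*$ given its first and second arguments are

$$Dv(Z)\chi(\Pi_H\mu_Z,W)\qquad\text{and}\qquad(1-D)\int K_H(z,Z)v(z)\chi(W,\nu_z)\,dz.$$

Both have $L^2(P)$ norm $O(\Delta)$. Up to a constant, its conditional means given the third and fourth arguments sum to

$$-\hat p_D(Z)^{-2}\Big(\Pi_{h_0}\beta_H+2\,\Pi_H(\beta_H\,\hat p_D\,\Pi_Hu_D)\Big)(Z).$$

By (10), this is $-\beta(Z)/p_D(Z)^2$ up to an $L^2(P)$ error of $O(\Delta+H^t)$.

Up to a constant and an $L^2(P)$ error of $O(\Delta+(J+1)H^t)$, the sum $\sum_l\dot g_l+\dot g_*$ is therefore

$$w(Z)\big(D\chi(\mu_Z,W)+(1-D)\chi(W,\nu_Z)\big)-\frac{\beta(Z)}{p_D(Z)^2}=\phi_{11}(O)+\theta_{11}-\frac12.$$

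The equality uses $wp_0=1/\pi$ and $wp_1=1/(1-\pi)$. Given the pilot half, the errors are IID. Their centered average thus has root mean square $O(n^{-1/2}(\epsilon+(J+1)H^t))$. Since $E\phi_{11}=0$, the four steps give the lemma. □

The next lemma is used for the lower bound. A *test* is a function of the sample with values in $[0,1]$. A *rank test* depends only on the covariates, the labels and the ranks of the markers. We use Ramsey's theorem [12]: if the $n$-element subsets of $\mathbb N$ are colored with finitely many colors, then some infinite set has all its $n$-element subsets of one color.

**Lemma 9.** *Let $\mathcal Q$ be a finite subset of $\mathcal P(s,t)$ whose conditional marker distributions are continuous and carried by $(0,1]$. Let $T$ be a test and $\eta>0$. Then there are a rank test $T^*$ and, for each $P\in\mathcal Q$, a law $P'\in\mathcal P(s,t)$ such that*

$$|\theta_{11}(P')-\theta_{11}(P)|\le\eta,\qquad|E_{P'}T-E_PT^*|\le\eta.$$

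*The law $P'$ has the same $p_0,p_1$ as $P$, and continuous conditional marker distributions.*

*Proof of Lemma 9.* For positive integers $x_1<\dots<x_N$, to be chosen, let $P'$ be the law of

$$(Z,\ D,\ x_{\lceil NW\rceil}+V),$$

where $V$ is independent and uniform on $(0,1)$. The new conditional distribution function at any point is a convex combination of values of the old one, with coefficients free of $z$. So $P'\in\mathcal P(s,t)$.

The transformation preserves the order of two markers unless they have the same value of $\lceil NW\rceil$. By continuity we may fix $N\ge n$ so large that two things hold for every $P\in\mathcal Q$ and every choice of the $x_j$. First, $\theta_{11}$ changes by at most $\eta$. Second, the $n$ values $\lceil NW_i\rceil$ are distinct with probability at least $1-\eta/2$.

For an $n$-element set $S\subset\mathbb N$, define a rank test $T_S$ as follows. Replace the $i$th smallest marker by the $i$th smallest element of $S$, add independent uniform variables, apply $T$, and average over the uniform variables. Color $S$ by the finite list of numbers

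$$E_P\big(T_S\ \big|\ \lceil NW_i\rceil=j_i,\ i\le n\big),$$

each rounded down to a multiple of $\eta/2$. Here $P$ ranges over $\mathcal Q$, and $(j_i)$ over the tuples that have distinct entries and positive probability under $P$.

By Ramsey's theorem, choose $x_1<\dots<x_N$ whose $n$-element subsets all have the same color. Let $T^*=T_{S_0}$ for one such subset $S_0$.

Given $\lceil NW_i\rceil=j_i$ with distinct $j_i$, the mean of $T$ on the transformed sample is the mean of $T_S$ on the original sample, where $S=\{x_{j_1},\dots,x_{j_n}\}$. This is within $\eta/2$ of the conditional mean of $T^*$. Averaging over $(j_i)$ completes the proof. □

*Proof of Theorem 1.* In Lemma 8, $(J+1)H^t$ is bounded: $J=O(\log n)$, and $J=0$ when $t=0$, by Lemma 6. As $\phi_{11}$ is bounded, the upper bound follows. Condition (3) restates $r_n\le n^{-1/2}$, since

$$\frac s{s+d}+\frac s{2s+d}\ge\frac12\iff4s^2+sd-d^2\ge0.$$

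For the lower bounds take $p_0=p_1=1/2$. Suppose two finite families of laws have $\theta_{11}=\frac12$ and $\theta_{11}=\frac12+\delta$. Suppose also that the uniform mixtures of their sample distributions have Kullback–Leibler divergence at most $1/8$. By Pinsker's inequality, the two error probabilities of any test sum to at least $3/4$. Applying this to the test $\{\hat\theta>\frac12+\frac\delta2\}$ shows that the minimax error is $\gtrsim\delta$.

Fix a smooth $\omega:\mathbb R^d\to[0,1]$, supported inside the unit cube and equal to 1 on $[1/4,3/4]^d$. Let $\omega_q$ be its rescaling to a cube $q$. Since the supports are disjoint, a sum over $h$-cubes satisfies

$$\Big\|\sum_qc_q\omega_q\Big\|_{C^a}\lesssim h^{-a}\max_q|c_q|,\qquad a=s,t. \tag{14}$$

Below, $A\ge1$ is a large constant and $\kappa\le1/4$ a small one.

*1. The term $n^{-1/2}$.* Let the control marker be uniform on $[0,1]$. Let the case marker have density either $1$ or $1+\alpha(2u-1)$, with $\alpha=\kappa n^{-1/2}$. The AUCs differ by $\alpha/6$, and the divergence is at most $n\alpha^2$.

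*2. The term $b_n$.* We may assume $2s+t<d$, since otherwise $b_n\le n^{-1/2}$. Put

$$h=[\kappa n^{-2/(2s-t+d)}],\qquad M=\lceil Ah^{-t}\rceil,\qquad\alpha=h^{s-t}.$$

Take signs $\sigma_{j,q}=\pm1$, indexed by $j\le M$ and $h$-cubes $q$. The marker is $(B-1+U)/M$, where $B$ is uniform on $\{1,\dots,M\}$ and independent of $(Z,D)$.

Given $B$ and $Z=z\in q$, the variable $U$ of a case has density $1+\sigma_{B,q}\omega_q(z)f_1(u)$ on $[0,1]$. For a control, $U$ is uniform in the first family and has density $1+\alpha\sigma_{B,q}\omega_q(z)f_0(u)$ in the second.

By (14), the two marker norms in (1) are at most $1+O(\alpha h^{-s}/M)$ and $1+O(h^{-t}/M)$. Both are at most 2 for large $A$. By (2), the first family has $\theta_{11}=\frac12$, and the second has

$$\theta_{11}-\frac12=\frac{\alpha\tau}{M}\int\omega^2\asymp h^s\asymp b_n.$$

Make the signs independent and uniform, and condition on all the $(Z_i,D_i,B_i)$. Group the subjects by the value of $(B,q)$. Under both mixtures the groups are independent.

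For a group of size 1, both mixtures make $U$ uniform. For a group of size $N\ge2$, the two joint densities are at least $2^{-N}$ and differ by at most $\alpha N(3/2)^N\le\alpha3^N$. Their $\chi^2$ divergence, and hence their Kullback–Leibler divergence, is at most $\alpha^218^N$.

Two given subjects share a group with probability $h^d/M$. The number of other members is then binomial, with mean at most $nh^{d+t}$. This is at most 1, because $2(d+t)\ge2s-t+d$. Summing over pairs, the total divergence is at most an absolute constant times

$$\alpha^2n^2h^d/M\le n^2h^{2s-t+d}\le\kappa^{2s-t+d}.$$

Choose $\kappa$ small.

*3. The term $a_n$.* We construct two families, show that rank tests cannot separate them, and then apply Lemma 9. Put

$$H=[n^{-1/(s+d)}],\qquad h=[\kappa Hn^{-1/(2s+d)}],\qquad M=\lceil AH^{-s}\rceil,\qquad\lambda=\lceil(H/h)^s\rceil.$$

Number the $H$-cubes $1,\dots,H^{-d}$. Call an $h$-cube *inner* if it lies in the central cube of side $H/2$ of its $H$-cube. The inner cubes have total volume $2^{-d}$. Take signs $\sigma_{j,q}=\pm1$, indexed by $j\le M$ and inner cubes $q$.

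The marker is a triple $(B,\Gamma,U)$. Given $D$ and $Z=z$ in the $H$-cube $Q$, it is drawn as follows.

- $B$ is uniform on $\{1,\dots,M\}$.
- Independently, $\Gamma$ is the number of $Q$ with probability $\omega_Q(z)$, and $0$ otherwise.
- $U$ has density $1+\sigma_{B,q}\omega_q(z)f_D(\lambda u)$ on $[0,1]$ if $z$ lies in an inner cube $q$, and is uniform otherwise.

Triples are ordered lexicographically. We identify them with points of $(0,1]$ by placing the ranges of $U$ end to end and rescaling. Call this law $P_\sigma$, and let $P_0$ be the law in which $U$ is always uniform. On an inner cube $\omega_Q=1$, so there $\Gamma$ is always the number of $Q$.

Fix a marker value. As a function of $z$, each conditional distribution function at that value has the form

$$c+\frac1M\sum_Qc_Q\omega_Q(z)+\frac1{M\lambda}\sum_qc_q\omega_q(z),$$

with $0\le c\le1$ and $|c_Q|,|c_q|\le1$. Since $M\ge AH^{-s}$ and $M\lambda\ge Ah^{-s}$, (14) bounds its $C^s$ and $C^t$ norms by $1+O(1/A)$. All these laws therefore lie in $\mathcal P(s,t)$ for large $A$.

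Clearly $\theta_{11}(P_0)=\frac12$. By (2), for every $\sigma$,

$$\delta:=\theta_{11}(P_\sigma)-\frac12=\frac{2^{-d}\tau}{M\lambda}\int\omega^2\asymp h^s\asymp a_n.$$

Group the subjects by the value of $(B,\Gamma)$. The ranks are determined by the following reduced data: all the $(Z_i,D_i,B_i,\Gamma_i)$, together with the order of the $U_i$ within each group. We bound the divergence of the reduced data under the mixture of the $P_\sigma$ from the reduced data under $P_0$.

Condition on the $(Z_i,D_i,B_i,\Gamma_i)$, whose law does not depend on $\sigma$. Different groups involve different signs, so the groups are independent. Consider a group of size $N$. After averaging over the signs, its variables $U_i$ have joint density

$$1+\sum_S\prod_{i\in S}\omega_{q_i}(Z_i)f_{D_i}(\lambda u_i), \tag{15}$$

where $q_i$ is the $h$-cube containing $Z_i$. The sum is over nonempty sets $S$ of members that lie in inner cubes, with an even number of elements in each cube. In particular, the sum is empty unless two members share an inner cube.

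Integrate one product in (15) over the simplex corresponding to a given order, starting with a variable $u_i$ with $i\in S$. The integral of $f_k(\lambda u)$ over any interval is at most $1/\lambda$ in absolute value. The remaining integrand is at most 1 in absolute value, on a simplex of volume $1/(N-1)!$.

Under $P_0$ each order has probability $1/N!$. So the likelihood ratio of the order is within $2^NN/\lambda$ of 1, and the group contributes at most $16^N/\lambda^2$ to the divergence.

Two given subjects share an inner cube and a group with probability at most $h^d/M$. The number of other members of their group is then binomial, with mean at most $nH^d/M\le nH^{s+d}\le1$. Summing over pairs, the total divergence is at most an absolute constant times

$$\frac{n^2h^d}{M\lambda^2}\le nH^{s+d}\cdot n\Big(\frac hH\Big)^{2s+d}\le\kappa^{2s+d}.$$

For small $\kappa$, the error probabilities of every rank test therefore sum to at least $3/4$.

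Now let $\hat\theta$ be any estimator. Apply Lemma 9 to $P_0$ and the $P_\sigma$, with $T=\{\hat\theta>\frac12+\frac\delta2\}$ and $\eta=\min(\delta/4,1/8)$. The error probabilities of $T$ under $P_0'$ and under the mixture of the $P_\sigma'$ sum to at least $1/2$. Under one of these laws, then, $|\hat\theta-\theta_{11}|\ge\delta/4$ with probability at least $1/4$. The minimax error is $\gtrsim a_n$. □

*Proof of Proposition 2.* In parts 1 and 2 of the preceding proof, the control densities lie between $1/2$ and $3/2$. Hence $F_z\le3\bar F$, which gives the lower bound.

For the upper bound, again assume $s+t<d$. In Section 2.4, replace $r_n$ by $b_n$ and $H$ by $[n^{-1/d}]$. Use the same cuts in every cube, namely the markers of the first $2^l-1$ controls in the whole pilot half.

The two displayed bounds of Lemma 6 still hold, and now $1\le2^J\le h_*^{-t}\le n$. The exchangeability argument in Lemma 7 gives

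$$E\mu_z(I_l(y))\lesssim E\bar F(I_l(y))\lesssim2^{-l}+n^{-1}\lesssim2^{-l}.$$

Also $nH^d\gtrsim1$ and $(J+1)H^t\lesssim1$. The only other fact used in Lemma 8 is (13). In its place,

$$\epsilon H^s+\epsilon^3\le2n^{-2s/(s+d)}\le2b_n,$$

since $\frac1{2s+d}+\frac1d\ge\frac2{s+d}$ and $s<d$. The error is thus $O(n^{-1/2}+b_n)$. □

*Proof of Proposition 3.* Let $R<\infty$ be the largest root mean squared error of $T$ over laws with $p_0=p_1=1/2$. Let $P_0$ make the marker uniform on $[0,1]$ and independent of $(Z,D)$.

Under $P_0$, the variables $\chi(W_i,W_j)-(W_j-W_i)$, $i<j$, have variance $1/12$. They are uncorrelated with each other and with every function of a single marker. Taking the variance of (7) given the covariates and labels shows that

$$E\sum_{i<j}c_{ij}^2\le12R^2.$$

Put $h=[n^{-2/(2s+d)}]$ and $\lambda=\lceil Ah^{-s}\rceil$. For signs $\sigma_q$ indexed by $h$-cubes, let $P_\sigma$ give the marker the density $1+\sigma_q\omega_q(z)f_D(\lambda u)$ when $Z=z\in q$. By (14), $P_\sigma\in\mathcal P(s,t)$ for large $A$. By (2), $\theta_{11}(P_\sigma)=\frac12+\tau\lambda^{-1}\int\omega^2$.

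Average over the signs. Given the covariates and labels, the mean of $\chi(W_i,W_j)$ is zero unless $Z_i$ and $Z_j$ share an $h$-cube, and is then at most $1/\lambda$ in absolute value. By Cauchy–Schwarz, the mean of $T$ differs from its mean under $P_0$ by at most $\sqrt{12}\,R\,nh^{d/2}/\lambda$. The bias of $T$ is at most $R$ under each law, so

$$\frac{\tau}{\lambda}\int\omega^2\le2R+\sqrt{12}\,R\,\frac{nh^{d/2}}\lambda.$$

Since $nh^{d/2}/\lambda\le nh^{s+d/2}\le1$, we obtain $R\gtrsim1/\lambda\asymp n^{-2s/(2s+d)}$. □

*Proof of Theorem 4.* The strict inequalities give $r_n=o(n^{-1/2})$. Also $\epsilon\to0$ and $nH^d\to\infty$, and $(J+1)H^t\to0$ because $t>0$. The first claim follows from Lemma 8.

The usual projection of the Mann–Whitney statistic gives $\hat\theta_{12}-\theta_{12}=n^{-1}\sum_i\phi_{12}(O_i)+o_P(n^{-1/2})$. The second claim follows from the bivariate central limit theorem. □

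*Proof of Corollary 5.* Let $\hat F_z$ and $\hat G_z$ be the empirical laws in the cube containing $z$. Each cube has an expected number of controls, and of cases, of order $nH^d\to\infty$. Within a cube, the conditional distribution functions vary by $O(H^{\min(t,1)})$. The Dvoretzky–Kiefer–Wolfowitz inequality therefore gives

$$\sup_zE\big(\|\hat F_z-F_z\|_\infty+\|\hat G_z-G_z\|_\infty\big)^2\to0.$$

The sum in parentheses bounds the errors in $\psi(\hat F_z,y)$, $\psi(x,\hat G_z)$ and $\psi(\hat F_z,\hat G_z)$, uniformly in $x$ and $y$. Each $O_i$ is independent of the estimates evaluated at it. Together with (5), this gives

$$\frac1n\sum_i\big(\hat\phi_{11}(O_i)-\phi_{11}(O_i)-\theta_{11}\big)^2\to0$$

in probability. By the Glivenko–Cantelli theorem, $\hat\phi_{12}\to\phi_{12}$ uniformly, in probability. Both influence functions are bounded, so the law of large numbers completes the proof. □
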